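\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Finite Degeneracy, Sparsity and Convergence of\\ Viterbi Training for HMMs of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Viterbi Training (VT) of Hidden Markov Models in the limit of infinite data. For a three-state model, Allahverdyan and Galstyan showed that VT quickly selects one of finitely many sparse solutions, while Maximum Likelihood leaves a continuum. We prove results of this kind for any number of states. For every HMM with an unambiguous symbol, over any finite alphabet, the VT objective is finitely degenerate for almost all true parameters. For all true parameters the VT iteration converges, and only polylogarithmically many steps in $1/\delta$ gain more than $\delta$. For the binary model with $L$ states, every global optimum keeps $O(L^{3/2}\log^2L)$ of the $L^2$ transitions. Finally, continuous degeneracy is excluded for every finite HMM with an irreducible true chain: apart from unused states, the local optima form a set of Hausdorff dimension zero.
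\end{abstract}

\section{Introduction}

The parameters of a Hidden Markov Model (HMM) are often not determined by the law of its observations. Maximum Likelihood (ML) estimation then has a continuum of solutions, however long the observed sequence is. Viterbi Training (VT), or hard EM, uses a different objective: the joint probability of the observations and of their best hidden explanation \cite{JR}. On a fixed sample there are finitely many explanations, and hence finitely many VT solutions. This argument fails for infinite data, because a limit of piecewise linear functions can be smooth.

Merhav and Ephraim \cite{ME} bounded the difference between the two objectives. Lember and Koloydenko \cite{LK1,LK2} constructed infinite Viterbi paths and studied the bias of VT. The closest work to ours is that of Allahverdyan and Galstyan \cite{AG}, who considered binary HMMs with one unambiguous symbol. They solved a family with three states and four free parameters. There ML has a curve of solutions, whereas VT has four solutions, each with one vanishing parameter, and reaches one of them in a single step. For larger models they reported discrete degeneracy and vanishing parameters on numerical grounds. Related mixture models were examined in \cite{A20}. We know of no proof of these properties for models of general size.

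Our aim is to give such proofs without solving the model. We start from the fact, due to Elizalde and Woods \cite{EW}, that words of bounded length can be decoded in only polynomially many ways. To it we add an arithmetic property of generating functions, an exchange argument for optimal paths, and a renewal structure present in every finite HMM.

We find the following. If one symbol is unambiguous, then for almost every true parameter VT has finitely many global optima, and indeed finitely many local optima of each value (Theorem~\ref{finite}). The number of states, the alphabet and the pattern of allowed transitions are arbitrary. For every true parameter in this class, VT converges and obeys an iteration bound that the Baum--Welch algorithm violates (Theorem~\ref{conv}). In the $L$-state model of \cite{AG}, the fraction of transitions that survive at a global optimum tends to zero as $L$ grows (Theorem~\ref{sparse}). Lastly, neither the unambiguous symbol nor genericity is needed to rule out continuous degeneracy (Theorem~\ref{general}).

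\section{Hidden Markov Process}

An HMM with finitely many states and symbols has transition probabilities $p(s|s')$, emission probabilities $\pi(x|s)$ and transfer matrices $T_{ss'}(x)=\pi(x|s)p(s|s')$. We call the distributions $p(\cdot|s)$ and $\pi(\cdot|s)$ the two \emph{rows} of the state $s$. An \emph{architecture} specifies the states and the entries of $p$ and $\pi$ that may be nonzero.

The data come from a stationary HMM with an irreducible hidden chain. Its parameter $\vartheta$ lies in the set $\Theta$ where all allowed entries are positive. This is a product of open simplices, and ``almost every'' refers to its Lebesgue measure.

The trial model has $L$ states, and its architecture may differ from the true one. Its allowed entries $\hat p(s|s')$, $\hat\pi(x|s)$ form a vector $\theta=(\theta_e)_{e=1}^d$ in a product of closed simplices. A hidden path $s_0,\dots,s_N$ emitting $x_1,\dots,x_N$ has, given $s_0$, the probability
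\begin{equation}
\prod_{n=1}^N\hat T_{s_ns_{n-1}}(x_n)=\prod_e\theta_e^{c(e)}\equiv\theta^c .
\end{equation}
The \emph{count vector} $c\in\{0,\dots,N\}^d$ records how often each entry is used. We set $0^0=1$ and $0\ln0=0$.

\section{Parameter Estimation}

\subsection{Viterbi Objective}

VT maximizes
\begin{equation}\label{v}
v(\theta)=\lim_{N\to\infty}\frac1N\,\E\max_{s_0,\dots,s_N}\ln\prod_{n=1}^N\hat T_{s_ns_{n-1}}(x_n).
\end{equation}
By Kingman's subadditive ergodic theorem, the limit exists in $[-\infty,0]$ and also holds almost surely without the expectation. In the notation of \cite{AG}, $v$ is the limit of $-F_\infty/N$, with the factor for the initial state omitted. We assume $v\not\equiv-\infty$ and consider only maxima where $v$ is finite.

\subsection{Re-estimation}

Let $\mu\in\R_{\ge0}^d$. A row is \emph{active} if its sum in $\mu$ is positive. Let $\theta[\mu]$ be obtained by normalizing the active rows, and put $G(\mu)=\ip{\mu}{\ln\theta[\mu]}$. Gibbs' inequality gives
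\begin{equation}\label{gibbs}
\ip{\mu}{\ln\theta}\le G(\mu),\quad\text{with equality iff $\theta=\theta[\mu]$ on the active rows.}
\end{equation}
The function $G$ is homogeneous of degree one and H\"older continuous on bounded sets.

Suppose that $\theta$ is a local maximum of $v$ and that
\begin{equation}\label{touch}
v(\theta')\ge\ip{\mu}{\ln\theta'}\quad\text{for all $\theta'$, with equality at $\theta'=\theta$.}
\end{equation}
Then $\theta$ is a local, hence global, maximum of the concave right-hand side. So $\theta=\theta[\mu]$ on the active rows.

\subsection{Counting the Decoding Rules}

By an \emph{order} we mean a translation-invariant total order on $\Z^d$. Each $\theta$ defines an order $\prec_\theta$: prefer the smaller $\sum_{\theta_e=0}c(e)$, then the larger $\sum_{\theta_e>0}c(e)\ln\theta_e$, and break the remaining ties lexicographically. The largest count vector for a word in this order belongs to a most probable path. The following is a form of the bound in \cite{EW}.

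\begin{lemma}\label{few}
Orders have $O(K^{d^2})$ different restrictions to $\{0,\dots,K\}^d$.
\end{lemma}
\begin{proof}
Consider the integer vectors in $[-K,K]^d$ that are $\succ0$. No nontrivial combination of them with nonnegative integer coefficients vanishes. Since the vectors are rational, the same holds for real coefficients. Some linear functional is therefore positive on all of them. So the restriction is determined by a chamber in an arrangement of at most $(2K+1)^d$ hyperplanes in $\R^d$.
\end{proof}

\section{Models with an Unambiguous Symbol}

\subsection{Definition}

In this section only state $1$ may emit symbol $1$, in both architectures, and the true state $1$ does emit it. Nothing else is restricted. The class contains the models of \cite{AG}. It also covers HMMs that generate independent finite sequences, with state $1$ as the separator.

Cutting the observations after each $1$ gives independent \emph{blocks}. Let $t_u$ be the true probability of the block $u$; only blocks with $t_u>0$ are considered. Each $t_u$ is a polynomial of degree $2|u|$ in the entries of $\vartheta$, with nonnegative integer coefficients. By irreducibility, for each $j$ there are $C$ and $\rho<1$ with
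\begin{equation}\label{tail}
\sum_{|u|>K}|u|^jt_u\le C\rho^K,
\end{equation}
uniformly on any given compact subset of $\Theta$. Put $\bar\ell=\sum_u|u|t_u$.

Let $C_u$ be the set of count vectors of trial paths that start in state $1$ and emit $u$. Every path is in state $1$ at the cuts, so the law of large numbers gives
\begin{equation}
\bar\ell\,v(\theta)=V(\theta)\equiv\sum_ut_u\max_{c\in C_u}\ln\theta^c .
\end{equation}
The terms are nonpositive, so $V$ is upper semicontinuous and attains its maximum. The rows of states that cannot be reached from state $1$ do not affect $V$. Parameters that differ only in these rows are counted as one solution.

\begin{lemma}\label{basic}
Choose $c_u\in C_u$ for every $u$ and put $\mu=\sum_ut_uc_u$. The active rows belong exactly to the states reachable from $1$ under $\theta[\mu]$, and $\mu$ is the mean count vector of a block generated by $\theta[\mu]$. At a local maximum $\theta$, each block has a unique optimal count vector $c_u$, and for this choice $\theta=\theta[\mu]$ and $V(\theta)=G(\mu)$.
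\end{lemma}
\begin{proof}
The paths begin and end in state $1$. Thus in $\mu$ every state is entered, is left, and emits equally often. The visited states form an irreducible closed class of $\theta[\mu]$, whose stationary law is given by the row sums divided by $\bar\ell$. This chain uses entry $e$ at rate $\mu_e/\bar\ell$ and completes blocks at rate $1/\bar\ell$. The first claim follows.

At a local maximum, any optimal choice of the $c_u$ makes $\mu/\bar\ell$ satisfy (\ref{touch}). Hence $\theta=\theta[\mu]$, and by the first claim $\theta$ determines $\mu$. A second optimal choice for one block would change $\mu$.
\end{proof}

For an order $\prec$, write $\mu_\prec$ for the vector obtained with $c_u=\max_\prec C_u$. Every local maximum has the form $\theta[\mu_\prec]$.

\subsection{Generating Function}

We now determine when two orders can give the same value of $g_\prec(\vartheta)=G(\mu_\prec(\vartheta))$. We use two lemmas, proved in the supplementary material. The first removes accidental coincidences, although there may be uncountably many functions $g_\prec$.

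\begin{lemma}\label{null}
There is a null set $\mathcal N\subset\Theta$ with the following property. If $g_\prec(\vartheta)=g_{\prec'}(\vartheta)$ for two orders and some $\vartheta\notin\mathcal N$, then $g_\prec=g_{\prec'}$ on all of $\Theta$.
\end{lemma}

\begin{lemma}\label{logs}
Let $a_j(z)=\sum_ka_{jk}z^k$ and $b_j(z)$, $1\le j\le m$, have coefficients in $\Z[1/q]$ for some integer $q\ge1$, and radii of convergence greater than $1$. Suppose that $b_j>0$ and $\sum_ja_j\ln b_j=0$ on $(0,1]$. Then $\sum_ja_{jk}\ln b_j(1)=0$ for every $k$.
\end{lemma}

Suppose that $g_\prec=g_{\prec'}$ on $\Theta$. Write $\mu=\mu_\prec$, introduce
\begin{equation}
\mu(z)=\sum_k\mu^{(k)}z^k,\qquad\mu^{(k)}=\sum_{|u|=k}t_uc_u ,
\end{equation}
and use primes for the corresponding objects of $\prec'$.

The factor $z^{|u|}$ can be absorbed into the true parameters. For $0<z\le1$ let $h(s)=\E[z^\tau\,|\,s_0=s]$, where $\tau\ge1$ is the time of the first symbol $1$. Put $\eta(s)=\pi(1|s)+(1-\pi(1|s))h(s)$, so that $h(s')=z\sum_sp(s|s')\eta(s)$. Then
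\[
p_z(s|s')=\frac{z\,p(s|s')\eta(s)}{h(s')},\qquad
\pi_z(1|s)=\frac{\pi(1|s)}{\eta(s)},\qquad
\pi_z(x|s)=\frac{\pi(x|s)h(s)}{\eta(s)}\quad(x\ne1)
\]
is a point of $\Theta$. The factors telescope along a path, so its block probabilities are $z^{|u|}t_u/h(1)$. By homogeneity,
\begin{equation}\label{ident}
G(\mu(z))=G(\mu'(z)),\qquad0<z\le1 .
\end{equation}

Let $\vartheta$ be rational with common denominator $q$. Then (\ref{ident}) is an identity of the kind in Lemma~\ref{logs}. The $b_j$ are the nonzero coordinates and row sums of $\mu(z)$ and $\mu'(z)$, and $a_j=\pm b_j$. We obtain
\begin{equation}\label{levels}
\ip{\mu^{(k)}}{\ln\theta[\mu]}=\ip{{\mu'}^{(k)}}{\ln\theta[\mu']}\qquad\text{for every }k .
\end{equation}
The supports of these vectors do not depend on $\vartheta$, so (\ref{levels}) extends to all of $\Theta$ by continuity. Thus a tie that is not accidental holds separately for each block length.

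\subsection{Finite Degeneracy}

\begin{theorem}\label{finite}
Fix any true and trial architectures with an unambiguous symbol. For almost every $\vartheta\in\Theta$, each value of the VT objective is taken by only finitely many local maxima. In particular, the set of global maxima is finite and nonempty.
\end{theorem}
\begin{proof}
Let $\vartheta\notin\mathcal N$ and $g\in\R$. The orders form a closed subset of the compact space $\{\pm\}^{\Z^d\setminus\{0\}}$; we use this as in Sikora's proof of the existence of universal Gr\"obner bases \cite{Si}. By (\ref{tail}), $\mu_\prec$ depends continuously on $\prec$. Hence $\mathcal O_g=\{\prec\,:G(\mu_\prec)=g\}$ is compact. By Lemma~\ref{basic}, it suffices to show that $\mu_\prec$ is locally constant on $\mathcal O_g$.

Fix ${\prec}\in\mathcal O_g$. Choose $K$ so that the $\mu^{(k)}$ with $k\le K$ span the same subspace of $\R^d$ as all the $\mu^{(k)}$. Then $\mu=\sum_{k\le K}\alpha_k\mu^{(k)}$ for some real $\alpha_k$. Let ${\prec'}\in\mathcal O_g$ agree with $\prec$ on $\{0,\dots,K\}^d$. Then ${\mu'}^{(k)}=\mu^{(k)}$ for $k\le K$, so $\theta[\mu']$ is positive on the support of $\mu$. Multiplying (\ref{levels}) by $\alpha_k$ and summing gives
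\[
\ip{\mu}{\ln\theta[\mu']}=G(\mu).
\]
By (\ref{gibbs}), $\theta[\mu']=\theta[\mu]$ on the rows active for $\mu$. These rows determine the law of a block and its hidden path, so $\mu'=\mu$ by Lemma~\ref{basic}.
\end{proof}

\subsection{Viterbi EM}

Starting from $\theta_0$, the VT algorithm decodes with $\prec_{\theta_n}$, obtains the mean count vector $\mu_n$, and sets $\theta_{n+1}=\theta[\mu_n]$. Inactive rows are filled arbitrarily.

\begin{theorem}\label{conv}
For every $\vartheta\in\Theta$ there is a constant $C$ such that the following holds whenever $V(\theta_0)>-\infty$. For $0<\delta\le1/2$, at most $C\ln^{d^2}(1/\delta)$ iterations increase $V$ by more than $\delta$. Moreover, there is a $\theta_\infty$ such that $\theta_n\to\theta_\infty$ on all states reachable from $1$ under $\theta_\infty$.
\end{theorem}
\begin{proof}
Put $g_n=G(\mu_n)$. By (\ref{gibbs}), $V(\theta_n)\le g_n\le V(\theta_{n+1})$. Apply Lemma~\ref{few} and (\ref{tail}) with $K$ a large multiple of $\ln(1/\delta)$. Since $G$ is H\"older, all values $G(\mu_\prec)$ lie in $O(\ln^{d^2}(1/\delta))$ intervals of length $\delta$. An increment of $g_n$ larger than $\delta$ leaves one of these intervals forever. This bounds the number of such increments. The first claim follows, since $V(\theta_{n+1})-V(\theta_n)\le g_{n+1}-g_{n-1}$.

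Summing the same bound over dyadic $\delta$ gives $\sum_n\sqrt{g_n-g_{n-1}}<\infty$. For $n\ge1$ let $P_n$ be the law of a block with its hidden path under $\theta_n$. By Lemma~\ref{basic},
\[
\mathrm{KL}(P_{n+1}\|P_n)=\ip{\mu_n}{\ln\theta_{n+1}-\ln\theta_n}=g_n-V(\theta_n)\le g_n-g_{n-1}.
\]
By Pinsker's inequality, $P_n$ converges in total variation to a probability law $P$. Every accumulation point of $\theta_n$ generates $P$. The rows of its reachable states are conditional probabilities of $P$, so they are the same for all accumulation points.
\end{proof}

The Baum--Welch algorithm obeys no such bound. Take four states, of which state $1$ emits $1$ and the others emit $2$. Let $1\to2$ and $1\to3$ have probabilities $a$ and $1-a$. Let $3\to4$ and $3\to1$ have probabilities $b$ and $1-b$, and let $2\to3$ and $4\to1$ be certain. For the true values $a=b=\frac12$, blocks of length $2,3,4$ have probabilities $\frac14,\frac12,\frac14$. The trial values $\hat a=\frac12+y$, $\hat b=\frac12-y$, with $0<y<\frac12$, keep this form under Baum--Welch, and $y_{n+1}=y_n/(1+4y_n^2)$. Hence $y_n^{-2}\sim8n$. The log-likelihood per block is $\frac12\ln(1-16y^4)$ plus a constant, so step $n$ gains about $n^{-3}/4$. The number of steps that gain more than $\delta$ is therefore of order $\delta^{-1/3}$.

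\section{Sparsity in the Binary Model}

We turn to the $L$-state model of \cite{AG}. There are two symbols, and all $L^2$ transitions are allowed in the trial model. The states $2,\dots,L$ emit $2$. State $1$ emits $2$ with probability $\hat\epsilon$, which is either trained or fixed at zero. If the true model has this form with all transitions positive, then it is itself an ML solution with $L^2$ nonzero transitions.

\begin{theorem}\label{sparse}
There is an absolute constant $C$ with the following property. For every $L\ge2$ and every true binary HMM with an unambiguous symbol, each global maximum of the VT objective has at most $CL^{3/2}\ln^2L$ nonzero transition probabilities out of its reachable states.
\end{theorem}

\subsection{Optimal Paths}

Fix a global maximum $\theta=\theta[\mu]$. A block is determined by its length $k$, so we write $t_k$ and $c_k$, with $k$ restricted to $t_k>0$. Its paths are walks of length $k$ from $1$ to $1$, which may revisit $1$ on the way only if $\hat\epsilon>0$. Give a step $s\to s'$ the \emph{weight} $\ln\hat p(s'|s)$, and add $\ln\hat\epsilon$ if $s=1$ and $\hat\epsilon>0$. The log-probability of a path is its weight plus a constant depending only on $\hat\epsilon$.

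Put $\lambda=\lceil\log_2(2L^3+1)\rceil+3$ and $R=\lambda(\sqrt L+2)$. Implied constants in this section are absolute. The uniqueness of $c_k$ has the following consequences, proved in the supplementary material.

\begin{lemma}\label{walks}
(i) Each $c_k$ is realized by a path $\gamma_k$ with the following property. Take any set of transitions and cut $\gamma_k$ just after the first use of each. Then all but $O(\lambda\sqrt L)$ of the resulting segments have at most $\sqrt L$ steps and leave no state twice.

(ii) Only $O(L^{3/2})$ transitions $e$ have $c_k(e)>R$ for some $k$.

(iii) The vectors $c_k$ span a space of dimension at most $2L$.
\end{lemma}

Let $B$ be the set of transitions $e$ with $\mu_e>0$, $\theta_e\le1/12$, and $c_k(e)\le R$ for all $k$. At most $12L$ transitions have $\theta_e>1/12$. By (ii), it remains to bound $|B|$.

Let $\nu_e=\sum_{k:\,c_k(e)>0}t_k$, and let $Q=C_0\sqrt L\ln^2L$ with $C_0$ large. We prove below that
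\begin{equation}\label{claim}
\text{each $e_0\in B$ lies on some $\gamma_k$ that uses at most $Q$ distinct $e\in B$ with $\nu_e\le\nu_{e_0}$.}
\end{equation}
Given this, cover $B$ by repeatedly taking the uncovered $e_0$ with the largest $\nu_{e_0}$, together with its path. Each path covers at most $Q$ new members of $B$. Each uses a transition absent from the earlier paths, so their count vectors are linearly independent. By (iii), $|B|\le2LQ$, which gives Theorem~\ref{sparse}.

\subsection{The Exchange Argument}

Suppose that (\ref{claim}) fails for $e_0$. We improve $\theta$ by letting one repeated segment replace many different ones. Put $\nu=\nu_{e_0}$, and call $e\in B$ \emph{light} if $\nu_e\le\nu$. A light transition has $\mu_e\le R\nu$.

Cut each $\gamma_k$ through $e_0$ just after the first use of each light transition. This gives more than $Q$ segments that end with a light transition, and a possibly empty remainder. Call a segment \emph{good} if it is neither the first segment nor the remainder, has at most $\sqrt L$ steps, and leaves no state twice. By (i), each path has only $O(\lambda\sqrt L)$ other segments.

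Among the good segments of all these paths, choose $I$ to maximize $(\text{weight}+\ln2)/\text{length}$. There are finitely many candidates. Let $I$ have length $\ell$, leave the states $s_1,\dots,s_\ell$ in turn, and end with the transition $e^*$.

Let $\eta_s$ be the largest probability of a light transition out of $s$, or zero if there is none. Add $\eta_s/L^2$ to every transition out of $s$, and add a further $3\theta_{e^*}$ to $s_\ell\to s_1$. The transition row of $s$ now sums to $1+\beta_s$, where $\beta_s=\eta_s/L+3\theta_{e^*}\mathbf 1[s=s_\ell]$. Normalize the rows, keep $\hat\epsilon$, and call the result $\theta'$. Let $\mu(s)$ be the mean number of departures from $s$ per block. Since $\mu(s)\theta_e=\mu_e$ for $e$ out of $s$,
\begin{equation}\label{cost}
\sum_s\beta_s\le\frac13,\qquad\sum_s\mu(s)\beta_s\le4R\nu .
\end{equation}

Now modify each $\gamma_k$ through $e_0$. Any $\ell$ integers contain a nonempty subfamily whose sum is divisible by $\ell$. We can therefore remove all but fewer than $\ell$ of the good segments, with total removed length divisible by $\ell$. Insert the same length of consecutive copies of $I$ after the first segment. Redirect the final light step of every kept segment and every copy to the state where the next part begins, or to $1$ if nothing follows. This is again a path for the block of length $k$.

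We compare its weight under $\theta'$ with the old weight. Before normalization, each redirection loses at most $2\ln L$, and every copy of $I$ except the last gains at least $\ln3$. Normalization costs a copy at most $1/3$, because its departure states are distinct. We have $\ln3-1/3>\ln2$. By the choice of $I$, the copies therefore outweigh the removed segments by at least $\ln2$ per removed segment, less $\ln(3L^2)$ for the last copy. Only $O(\lambda\sqrt L)$ segments are kept.

Leave the other paths unchanged. All departures outside the copies were present before. By (\ref{cost}), normalization costs them at most $4R\nu$ on average over blocks. Altogether,
\[
V(\theta')-V(\theta)\ge\nu\left[Q\ln2-O(\lambda\sqrt L\ln L)-4R\right]>0
\]
for $C_0$ large enough. This contradicts global optimality and proves (\ref{claim}).

\section{Models without an Unambiguous Symbol}

\begin{theorem}\label{general}
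Let the architectures and $\vartheta\in\Theta$ be arbitrary. To each local maximum $\theta$ of $v$ one can assign a nonempty set $S_\theta$ of states, closed under $\theta$, such that:

(i) paths inside $S_\theta$ already achieve $v(\theta)$;

(ii) for each $S$, the restrictions to $S$ of the local maxima with $S_\theta=S$ form a set of Hausdorff dimension zero.

In particular, the local maxima with an irreducible trial chain form a totally disconnected set of Hausdorff dimension zero.
\end{theorem}

\subsection{Renewal Structure}

We replace the unambiguous symbol by a word that lets optimal paths pass through as few states as possible. The case of one state corresponds to the barriers of \cite{LK2}. The minimal choice is modeled on the transition blocks of Allahbakhshi and Quas \cite{AQ}. The appearance of permutations is related to Merlet's work on max-plus semigroups \cite{Me}.

Cut the observations at the visits of the true chain to a fixed state. The resulting \emph{pieces} are independent and identically distributed, and their lengths have exponential tails. We consider only pieces of positive probability.

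Fix $\theta$ with $v(\theta)>-\infty$. Let $A_w(i,j)\le0$ be the best log-probability of a trial path from $i$ to $j$ emitting the word $w$. A \emph{gate} is a triple $(b,b',J)$, where $b,b'$ are nonempty sequences of pieces and $J$ is a set of trial states, such that
\[
A_{bb'}(i,l)=\max_{j\in J}\,[A_b(i,j)+A_{b'}(j,l)]\qquad\text{for all }i,l .
\]
Gates exist, since $J$ may contain all states. Choose one with $r=|J|$ minimal. As $v(\theta)$ is finite, $r\ge1$.

A \emph{link} is a word $w=b'yb$, where $y$ is a possibly empty sequence of pieces. Let $M_w$ be the restriction of $A_w$ to $J\times J$. A concatenation of two links is a link and contains $bb'$ at the junction. Thus
\begin{equation}\label{mult}
M_{ww'}(i,l)=\max_{j\in J}\,[M_w(i,j)+M_{w'}(j,l)] .
\end{equation}
A \emph{route} over links $w_1,\dots,w_n$ is a sequence $i_0,\dots,i_n$ in $J$. Its weight is $\sum_mM_{w_m}(i_{m-1},i_m)$. The next lemma is proved in the supplementary material.

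\begin{lemma}\label{tracks}
For each link $w$ let $\sigma_w$ be a permutation of $J$ that maximizes $\sum_iM_w(i,\sigma_wi)$. Over any sequence of links, each of the $r$ routes given by $i_m=\sigma_{w_m}i_{m-1}$ has finite weight and is a best route between its endpoints.
\end{lemma}

We call these $r$ disjoint routes \emph{tracks}. Let $c(w,i,j)$ be the $\prec_\theta$-largest count vector of a path from $i$ to $j$ emitting $w$. We choose $\sigma_w$ to maximize $\sum_ic(w,i,\sigma i)$ in the order $\prec_\theta$, among the permutations for which these paths exist. Remaining ties are broken by a fixed rule. This choice meets the hypothesis of the lemma.

\subsection{Local Maxima}

Group the pieces into consecutive groups with as many pieces as $bb'$. Cut between $b$ and $b'$ in each group that equals $bb'$ as a sequence of pieces. Between the cuts we get i.i.d.\ links $w_1,w_2,\dots$, whose lengths have exponential tails. Their law depends on $\theta$ only through $(b,b')$.

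Each track is a Markov chain on $J$ with a doubly stochastic transition matrix. So $J$ splits into closed irreducible classes $O$, each with the uniform stationary law. By the law of large numbers, a track in $O$ gives a trial path whose counts per observation tend to
\begin{equation}\label{muO}
\mu_O=\frac{1}{|O|\,\E|w|}\;\E\sum_{i\in O}c(w,i,\sigma_wi).
\end{equation}
Evaluating this path under any $\theta'$ gives $v(\theta')\ge\ip{\mu_O}{\ln\theta'}$.

For the converse at $\theta$, take a best route over $w_1,\dots,w_n$ with the fewest changes of track. By Lemma~\ref{tracks}, it never returns to a track that it has left. It thus consists of at most $r$ stretches of tracks, joined by at most $r-1$ steps of nonpositive weight. Its weight is therefore at most $n\,\E|w|\max_O\ip{\mu_O}{\ln\theta}+o(n)$. By the gate property, an unrestricted path over $w_0,\dots,w_{n+1}$, for any links $w_0,w_{n+1}$, has no greater weight than this route. The almost sure form of (\ref{v}) now gives $v(\theta)=\max_O\ip{\mu_O}{\ln\theta}$.

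So (\ref{touch}) holds for a maximizing $O$, and a local maximum equals $\theta[\mu_O]$ on the active rows. Let $S_\theta$ consist of the states with active rows. Since $\mu_O$ is the frequency vector of a path, each state is entered and left equally often, and $S_\theta$ is closed. The tracks in $O$ stay inside $S_\theta$, which proves (i).

Finally, fix $(b,b',J,O)$; there are countably many choices. The terms of (\ref{muO}) with $|w|\le K$ are determined by the restriction of $\prec_\theta$ to $\{0,\dots,LK\}^d$. By Lemma~\ref{few}, the possible vectors $\mu_O$ lie in $O(K^{d^2})$ balls of radius $O(\rho^K)$, for some $\rho<1$. They form a set of Hausdorff dimension zero. This property is preserved by countable unions. It is also preserved by the map $\mu\mapsto\theta[\mu]$, which is locally Lipschitz for a fixed set of active rows. This proves (ii).

\section{Summary}

The finite degeneracy found in \cite{AG} for three states holds for almost every HMM with an unambiguous symbol, whatever its size and alphabet. The reason is that a persistent tie between two decoding rules must hold at each block length separately. In the same class VT converges, and few of its steps are significant. In the binary model it discards all but a vanishing fraction of the transitions, which gives a quantitative form of the Occam's razor proposed in \cite{AG}. Continuous degeneracy is excluded even without an unambiguous symbol.

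Three questions remain open. We do not know whether the exceptional set in Theorem~\ref{finite} is needed. We also do not know whether dimension zero in Theorem~\ref{general} can be improved to finitely many global optima. Lastly, the numerical results of \cite{AG} suggest that only $O(L)$ transitions survive, and Theorem~\ref{sparse} does not reach that count.

\section*{Supplementary Material}

\subsection*{Proof of Lemma \ref{null}}

Use affine coordinates on $\Theta$. If $\Theta$ is a point, there is nothing to prove. Changing the entries of $\vartheta$ by complex relative amounts at most $\delta$ gives values $|t_u|\le(1+\delta)^{2|u|}t_u(\vartheta)$. By (\ref{tail}), each $\mu_\prec$ is therefore analytic. Its support is constant, so $g_\prec$ is analytic too.

Suppose that $f=g_\prec-g_{\prec'}$ vanishes at $\vartheta$ but not identically. Then $\partial^\alpha f(\vartheta)=0\ne\partial_j\partial^\alpha f(\vartheta)$ for some multi-index $\alpha$ and coordinate $j$. There are a closed rational box $D\subset\Theta$ around $\vartheta$ and an integer $n$ such that:
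\begin{itemize}
\item[(a)] $|\partial_j\partial^\alpha f|\ge1/n$ on $D$;
\item[(b)] for each of the two orders, every entry that it uses is already used on a block of length at most $n$.
\end{itemize}
There are countably many choices of $(\alpha,j,D,n)$. Fix one. It suffices to show that the zeros of $\partial^\alpha f$ in $D$, taken over all pairs of orders satisfying (a) and (b), form a null set.

By (b), the nonzero coordinates of $\mu_\prec$ and $\mu_{\prec'}$ are bounded below on $D$, uniformly over these pairs. Also $|\partial^\beta t_u|\le C_\beta|u|^{|\beta|}t_u$ on $D$. For $K\ge n$, sort the pairs by their restrictions to $\{0,\dots,K\}^d$. Lemma~\ref{few} gives $O(K^{2d^2})$ classes. Within a class the supports agree. By (\ref{tail}) and the chain rule, the functions $\partial^\alpha f$ in a class differ by $O(\rho^K)$ on $D$.

All their zeros therefore lie where one representative satisfies $|\partial^\alpha f|=O(\rho^K)$. By (a) and Fubini's theorem, this set has measure $O(\rho^K)$. The total outer measure is $O(K^{2d^2}\rho^K)$, which tends to zero. \qed

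\subsection*{Proof of Lemma \ref{logs}}

Write $b_j=\beta_jz^{\kappa_j}B_j(z)$, with $\beta_j>0$ rational and $B_j(0)=1$. After enlarging $q$, the $B_j$ have coefficients in $\Z[1/q]$. Near zero, $\ln B_j=\sum_{i\ge1}l_{ji}z^i$ with rational $l_{ji}$.

Since $\ln z$ is not meromorphic at zero, the hypothesis gives $\sum_j\kappa_ja_j=0$. Comparing coefficients in what remains shows that $\sum_ja_{jk}\ln\beta_j$ is rational. Its exponential is algebraic, so it vanishes by the transcendence of $e$. Hence
\begin{equation}\label{formal}
\sum_ja_j(z)\ln B_j(z)=0
\end{equation}
as a formal power series. We claim that $\Gamma(k,i)=\sum_ja_{jk}l_{ji}$ is zero for all $k$ and $i$.

Let $\wp$ be a prime not dividing $q$, and let $\Z_{(\wp)}$ be the ring of rationals with denominator prime to $\wp$. We use the elementary direction of the Dieudonn\'e--Dwork congruence \cite{Dw}. Since $B_j(z)^\wp\equiv B_j(z^\wp)$ modulo $\wp$, their ratio lies in $1+\wp z\Z_{(\wp)}[[z]]$. Also $\wp^n/n\in\wp\Z_{(\wp)}$ for all $n\ge1$. Taking logarithms gives
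\[
\wp\ln B_j(z)-\ln B_j(z^\wp)\in\wp\,\Z_{(\wp)}[[z]].
\]
Multiply by $a_j(z)$, sum over $j$, and use (\ref{formal}):
\[
\sum_{k,i}\Gamma(k,i)\,z^{k+i\wp}\in\wp\,\Z_{(\wp)}[[z]].
\]
If the claim fails, take $\Gamma(k,i)\ne0$ with $i$ minimal. For $\wp>k$, the coefficient of $z^{k+i\wp}$ is exactly $\Gamma(k,i)$. The numerator of this nonzero rational is then divisible by every large prime, which is impossible.

Combining the three parts, $\sum_ja_{jk}\ln b_j(z)=0$ for small $z>0$. By analyticity this holds on $(0,1]$. \qed

\subsection*{Proof of Lemma \ref{walks}}

A \emph{loop} is a closed walk of finite weight, required to avoid state $1$ if $\hat\epsilon=0$. A \emph{cycle} is a loop that leaves no state twice, identified with its count vector. A loop that meets a path can be added to it. By Euler's theorem, cycles can be subtracted from a path as long as its set of transitions is unchanged. By Lemma~\ref{basic}, every path of length $k$ with count vector other than $c_k$ has strictly smaller weight. In particular,
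\begin{equation}\label{pm}
\text{if $c_k+\Delta$ and $c_k-\Delta$ both belong to paths of length $k$, then $\Delta=0$.}
\end{equation}
The subset-sum exchanges below follow an idea of Eisenbrand and Shmonin \cite{ES}.

\medskip\noindent\emph{Part (i).} Decompose $c_k$ into simple closed walks. For each transition used, reserve one walk that contains it. The unreserved walks are cycles. If there are any, let $Z$ be one with the greatest weight per step. Fewer than $L$ of them differ from $Z$. Otherwise some of these would have total length divisible by $|Z|$, and could be replaced by copies of $Z$ without loss of weight. So $c_k$ is realized by a path $\gamma_k$ made of one run of copies of $Z$, possibly empty, and at most $2L^3$ other steps.

The path $\gamma_k$ contains at most $\lambda$ non-overlapping loops with linearly independent count vectors. Indeed, at most one of them lies inside the run, and at most two others overlap it. If $m$ remain and $2^m>2L^3+1$, then two disjoint nonempty subfamilies have equal total length. Deleting either one and doubling the other contradicts (\ref{pm}).

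An \emph{excursion} from $s$ is the loop between two successive departures from $s$. Call it \emph{fresh} if it contains the first use of some transition. The fresh excursions from $s$ are linearly independent, so there are at most $\lambda$ of them.

Now cut $\gamma_k$ as in the statement. If two successive departures from $s$ lie in different segments, the excursion between them is fresh. So each state is left in at most $\lambda+1$ segments. Among the segments that leave no state twice, at most $(\lambda+1)\sqrt L$ are therefore longer than $\sqrt L$.

Each segment that leaves some state twice contains a loop. Pick one such loop and a state on it, discard all segments that leave this state, and repeat. The loops picked are linearly independent. Hence there are at most $\lambda(\lambda+1)=O(\lambda\sqrt L)$ such segments.

\medskip\noindent\emph{Part (ii).} Let $e$ leave $s$, with $c_k(e)>R$. Let $y$ be the sum of the excursions from $s$ that are not fresh. Then $c_k-y$ uses the same transitions as $c_k$, and $y(e)\ge R-\lambda-1\ge\lambda\sqrt L$.

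Decompose $y$ into cycles, with multiplicities, using the least number $m$ of distinct cycles. Suppose that two disjoint nonempty sets of them have equal total length. By (\ref{pm}) they have equal total count vectors. Repeatedly trading one set for the other would reduce $m$. So all subset sums of the lengths differ, which gives $m\le L$, $2^m\le L^2+1$ and $m\le\lambda$. Some cycle $Z_e$ through $e$ thus has multiplicity at least $\sqrt L$ in $y$.

Fix $s$ and let $e$ vary, each with its own $k$. The cycles $Z_e$ leave $s$ by different transitions, and each can be added to the paths of the others. Their lengths differ, since otherwise one could replace another without loss of weight.

Suppose that $n+1\ge2$ of these lengths lie in $[2^j,2^{j+1})$. Among these cycles let $Z_e$, of length $\ell$, have the least weight per step. The other $n$ lengths are distinct nonzero residues modulo $\ell$. Hamidoune's theorem \cite{Ha}, applied to $\Z/\ell\Z$, states that for any $n$ distinct residues some nonempty sum of at most $\lceil\ell/n\rceil$ of them, with repetition allowed, is zero. So a sum of the other cycles has length $a\ell$, with $a\le2\lceil\ell/n\rceil\le4\ell/n$. If $a\le\sqrt L$, this sum can replace $a$ copies of $Z_e$ without loss of weight, which is impossible. Hence $n<2^{j+3}/\sqrt L$. Summing over $j\le\log_2L$ leaves $O(\sqrt L)$ transitions for each $s$.

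\medskip\noindent\emph{Part (iii).} Regard the trial entries as independent variables. The trial probability of the block of length $k$ is the polynomial $\hat t_k=[\hat T(1)\hat T(2)^{k-1}]_{11}$. By the Cayley--Hamilton theorem, every $\hat t_k$ is a polynomial in $\hat t_1,\dots,\hat t_L$ and the $L$ coefficients of the characteristic polynomial of $\hat T(2)$. This is a form of the count of effective parameters in \cite{AG}. So any $2L+1$ of the $\hat t_k$ are algebraically dependent.

The leading exponent of $\hat t_k$ in the order $\prec_\theta$ is $c_k$. Polynomials with linearly independent leading exponents are algebraically independent, because distinct monomials in them have distinct leading exponents. So at most $2L$ of the $c_k$ are linearly independent. \qed

\subsection*{Proof of Lemma \ref{tracks}}

\emph{Every state of $J$ is needed.} For any links $w,w'$ and any $j\in J$, there are $i,l\in J$ for which (\ref{mult}) is finite and $j$ is its only maximizer. To see this, note that
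\[
A_{bww'b'}(s,s')=\max_{i,l\in J}\,[A_b(s,i)+M_{ww'}(i,l)+A_{b'}(l,s')].
\]
If there were no such $i,l$, then $(bw,w'b',J\setminus\{j\})$ would be a smaller gate.

\medskip\noindent\emph{Disjoint routes exist.} We show that any sequence $W$ of links carries $r$ disjoint routes of finite weight, each the only best route between its endpoints.

Repeat $W$ a total of $r^4+2$ times. For each pair of endpoints joined with finite weight, select the lexicographically first best route. Two selected routes that meet at two times agree in between, since both use the first best subroute. There are at most $r^2$ selected routes, so they merge or split at fewer than $r^4$ steps. Some copy of $W$, neither the first nor the last, contains no such step.

By the previous paragraph, each state of $J$ at each time in this copy is unavoidable for some pair of endpoints. So the selected routes cover $J$ there, and they restrict to exactly $r$ disjoint routes. Suppose that one of them had a competitor with the same endpoints and at least the same weight. The competitor avoids some state of this route at some time. Take the pair of endpoints for which that state is unavoidable at that time. Splicing the competitor into its selected route gives a contradiction.

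\medskip\noindent\emph{These routes mostly follow the $\sigma_w$.} Describe such a system over $w_1,\dots,w_n$ by permutations $\tau_1,\dots,\tau_n$ of $J$. Put $\Pi_m=\tau_m\cdots\tau_1$ and $g_m=\Pi_m^{-1}\sigma_{w_m}\Pi_{m-1}$. Then $g_m$ is the identity exactly when $\tau_m=\sigma_{w_m}$.

Suppose that $g_m$ takes the same value $g\ne\mathrm{id}$ at $r!$ steps. Replace $\tau_m$ by $\sigma_{w_m}$ at these steps. After $a$ replacements the cumulative permutation is $\Pi_mg^a$. Since $g^{r!}=\mathrm{id}$, the new routes have the old endpoints. Their total weight has not decreased, and at least one route has changed. This contradicts uniqueness. So $\tau_m\ne\sigma_{w_m}$ at fewer than $(r!)^2$ steps.

Apply this to $(r!)^2$ repetitions of a given sequence of links. In one repetition the disjoint routes are the tracks. A part of a best route of finite weight is again such a route, which proves the lemma. \qed

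\end{document}
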